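# Right Signs, Frozen Steps: A Sharp Critical Batch Size Decides Whether Rprop Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Rprop moves each coordinate against the sign of its gradient. It multiplies that coordinate's step by $1.2$ when consecutive signs agree and by $0.5$ when they differ. Its failure on minibatches prompted RMSprop, but no theory says how large a batch it needs. We answer this for noiseless linear regression with $d$ independent Gaussian features. In the Gaussian model of minibatch noise there is a critical batch size $B_*\approx1.40\,(d+1)$. Above it, Rprop converges to the minimizer almost surely. Below it, Rprop almost surely converges to a wrong point, although the noise is symmetric and vanishes at the minimizer. Exact minibatches have the same threshold for guaranteed convergence, to leading order. In the Gaussian model with $d\ge2$, no batch size makes the expected loss decay faster than polynomially, whereas SGD is geometric with a single sample. The cause is that the reliability of a sign depends on the direction of the error and not on its size, so the chance of freezing recurs at every scale.

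## 1 Introduction

Rprop (Riedmiller and Braun 1993) is an ancestor of today's adaptive optimizers. It keeps one step size per coordinate, adapts it from gradient signs alone, and needs little tuning with full gradients. With small minibatches it works badly, and RMSprop was introduced to replace it there (Tieleman and Hinton 2012). That episode left a basic question open: how much gradient noise can Rprop tolerate?

The usual explanation of the failure is skewed noise, under which the typical sign differs from the sign of the mean. This says nothing about symmetric noise, where sign descent with a prescribed schedule converges (Bernstein et al. 2018; Safaryan and Richtárik 2021). The guarantees available for Rprop are deterministic and alter its step rule (Anastasiadis et al. 2005; Bailey 2015; Karimi et al. 2016). The obstacle is feedback, since each step size is computed from the same signs that it multiplies.

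Our starting point is an observation that Singh, Mishra, and Raut (2026) made about learning-rate cooldown. Under multiplicative noise, the law of a normalized update is unchanged when the error is rescaled. They deduce that sign methods need an external schedule. Rprop generates its own schedule, and we show that the same invariance decides whether that schedule ends too early. The points at which the steps can collapse form a cone with its apex at the minimizer. If this cone is nonempty, every scale gives Rprop a fixed chance of stopping short.

We prove the following for the default factors.

- **Rprop always comes to rest.** If each sign points toward the minimizer with conditional probability at least $\frac12$, the iterates travel a finite distance (Prop. 1). No moment or independence assumption is needed.
- **There is a critical batch size.** The limit is the minimizer with probability one for $B>B_*$ and with probability zero for $B<B_*$ (Prop. 3). Corollaries 1 and 2 treat exact minibatches and correlated features.
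- **Large batches do not restore a geometric rate.** For $d\ge2$ and every $B$, the expected loss after $T$ steps is at least an inverse power of $T$ (Prop. 4).
- **The structure of the noise matters.** Under coordinatewise multiplicative noise, convergence is geometric once signs are right more than about $88.2\%$ of the time (Prop. 5). Label noise prevents convergence to the minimizer at every batch size (Prop. 6).

## 2 Setup and Noise Models

We study Rprop without backtracking (Riedmiller 1994; Rprop$^-$ in Igel and Hüsken 2003) and without clipping of the steps. Given a fresh gradient estimate $\hat g$ at $x_t\in\mathbb R^d$, each coordinate is updated by

$$
s_{t+1}=\operatorname{sign}\hat g,\qquad
\Delta_{t+1}=\begin{cases}a\Delta_t,&s_{t+1}=s_t,\\ b\Delta_t,&s_{t+1}\ne s_t,\end{cases}\qquad
x_{t+1}=x_t-\Delta_{t+1}s_{t+1},\tag{1}
$$

where $0<b<1<a$. The *state* is $(x_t,\Delta_t,s_t)$, and $\mathcal F_t$ is the history up to time $t$.

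The minimizer is $0$. We assume that the initial state is *generic*: no sequence of signs places a coordinate exactly at $0$. This excludes countably many values of each $x_{0,i}$, and all later states are generic too.

**The factors.** Let $\mathbb P(G=k)=2^{-k-1}$ for $k\ge0$. We use only two properties of $(a,b)$:

$$
a^3b<1,\qquad \mathbb E\log\big((a+b)a^G-1\big)<0.\tag{2}
$$

The second implies $a+b<2$, and hence $\mathbb E\,a^G=1/(2-a)$.

The defaults $(1.2,\,0.5)$ satisfy both. First, $a^3b=0.864$. Second, Jensen's inequality on the event $G\ge4$ gives

$$
16\,\mathbb E\log(1.7\cdot1.2^G-1)\le\log\big(0.7^8\cdot1.04^4\cdot1.448^2\cdot1.9376\cdot3.4064\big)<\log0.94 .
$$

With $\Phi$ the standard normal distribution function, define

$$
\rho=\tfrac12\log\tfrac1{ab},\quad \gamma=\tfrac12\log\tfrac ab,\quad m_*=\sqrt{\rho/\gamma},\quad p_*=\tfrac{1+m_*}2,\quad z_*=\Phi^{-1}(p_*).
$$

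The condition $a^3b<1$ is equivalent to $\rho>\log a$, and also to $m_*^2>\frac12$. For the defaults, $p_*\approx0.882$ and $z_*^2\approx1.40$.

**The noise.** Features $h_k$ are independent $N(0,\Lambda)$ vectors with $\Lambda\succ0$ diagonal, and labels are noiseless. In terms of the error $x$, the loss is $f(x)=\frac12x^\top\Lambda x$. An *exact minibatch* returns $\hat g=\frac1B\sum_{k\le B}h_k\langle h_k,x\rangle$. Rule (1) commutes with rescaling the coordinates, so we take $\Lambda=I$.

The *Gaussian model* replaces this estimate by the normal vector with the same mean and covariance:

$$
\hat g=x+B^{-1/2}\big(\|x\|Z+Z_0\,x\big),\qquad (Z_0,Z)\sim N(0,I_{d+1}).\tag{3}
$$

For any noise model write $m_i(x)=\mathbb E[\operatorname{sign}\hat g_i]$. Under (3), with $\psi=2\Phi-1$,

$$
m_i(x)=\psi\Big(\frac{\sqrt B\,v_i}{\sqrt{1+v_i^2}}\Big),\qquad v=\frac{x}{\|x\|}.\tag{4}
$$

Model (3) has two properties that we use repeatedly. It is *scale invariant*: multiplying $(x,\Delta)$ by a positive constant leaves the law of all future signs unchanged. Also, at every $x\ne0$, each sign vector has probability at least some $\pi_0=\pi_0(d,B)>0$. Indeed, if $|Z_0|\le1$ and all $|Z_i|>\sqrt B+1$, then $\operatorname{sign}\hat g=\operatorname{sign}Z$.

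## 3 Rprop Always Comes to Rest

Wrong signs that agree with each other push the iterate outward with growing steps. We first show that this cannot keep Rprop moving.

We use the theorem of Robbins and Siegmund (1971) in the following form. Suppose nonnegative adapted processes satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+A_t-C_t$, with $\sum_t A_t<\infty$ almost surely. Then almost surely $V_t$ converges and $\sum_t C_t<\infty$.

**Proposition 1 (Finite travel).** *Consider one coordinate of (1). If $\mathbb P(s_{t+1}=\operatorname{sign}x_t\mid\mathcal F_t)\ge\frac12$ for all $t$, then $\sum_t\Delta_t<\infty$ almost surely.*

*Proof.* Call time $t$ *aligned* if $s_t=\operatorname{sign}x_t$, and *opposed* otherwise. A right sign would produce the step $D_t=a\Delta_t$ at an aligned time and $D_t=b\Delta_t$ at an opposed one. Put

$$
K_t=|x_t|+\frac{D_t}{a-1},\qquad \kappa=\frac{a+b}{a-1}.
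$$

Substitution in (1) gives three cases.

| Step $t+1$ | Time $t+1$ | $K_{t+1}$ |
|---|---|---|
| right sign, does not cross $0$ | aligned | $K_t$ |
| right sign, crosses $0$ | opposed | $\kappa\Delta_{t+1}-K_t$ |
| wrong sign | opposed | $K_t+\kappa(\Delta_{t+1}-\Delta_t)$ |

By (2), some $\theta\in(0,1)$ satisfies $\mu:=\mathbb E\big((a+b)a^G-1\big)^\theta<1$. Define

$$
V_t=\begin{cases}K_t^\theta,&t\text{ aligned},\\ \mathbb E_G\big(K_t+\kappa\Delta_t(a^G-1)\big)^\theta,&t\text{ opposed},\end{cases}
$$

so that $V_t\ge K_t^\theta$. We evaluate $V_{t+1}$ after each kind of step.

- After a right sign without crossing, $V_{t+1}=K_t^\theta$.
- After a crossing, $\Delta_{t+1}=D_t\le(a-1)K_t$. Hence $V_{t+1}=\mathbb E_G(\kappa\Delta_{t+1}a^G-K_t)^\theta\le\mu K_t^\theta$.
- After a wrong sign at an aligned time, concavity gives $V_{t+1}\le(K_t-c_0\Delta_t)^\theta\le K_t^\theta-\theta c_0K_t^{\theta-1}\Delta_t$, where $c_0=\kappa\big(1-\frac b{2-a}\big)>0$.
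- After a wrong sign at an opposed time, $V_{t+1}$ takes a value $V'\ge K_t^\theta$. Conditioning on whether $G=0$ shows that $V_t=\frac12K_t^\theta+\frac12V'$. This outcome has probability at most $\frac12$.

Let $I_{t+1}$ indicate the second or third kind of step, and let $J_t=\mathbb E[\Delta_{t+1}I_{t+1}\mid\mathcal F_t]$. The four cases give a constant $c>0$ with

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-cK_t^{\theta-1}J_t .
$$

Thus $V_t$ converges and $K_t$ is bounded almost surely. Since $\theta<1$, it follows that $\sum_t J_t<\infty$.

Now let $O_t=\Delta_t\mathbf 1\{t\text{ opposed}\}$. Then $\mathbb E[O_{t+1}\mid\mathcal F_t]\le\frac a2O_t+J_t$ with $a<2$, so $\sum_t O_t<\infty$.

Finally, a step ending at an aligned time reduces $|x|$ by its full length. Any other step increases $|x|$ by at most its length. The aligned steps therefore sum to at most $|x_0|+\sum_t O_t$. ∎

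Both regression models satisfy the hypothesis in every coordinate. Hence $x_\infty=\lim_t x_t$ exists, and it remains to locate it.

## 4 Unreliable Signs Freeze the Steps

For one coordinate, (1) reads $\log\Delta_{t+1}=\log\Delta_t-\rho+\gamma s_ts_{t+1}$. Set

$$
m_t=\mathbb E[s_{t+1}\mid\mathcal F_t],\qquad e_t=\mathbb E[s_{t+1}m_{t+1}\mid\mathcal F_t],\qquad Y_t=\log\Delta_t+\gamma s_tm_t .
$$

The increments of $Y$ lie in an interval of length $6\gamma$, and

$$
\mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]=\gamma e_t-\rho=\gamma(e_t-m_*^2).\tag{5}
$$

**Lemma 1 (Collapse and recovery).** *Let $\tau$ be a stopping time, possibly infinite.*

*(i) Let $\bar e<m_*^2$, $0<r<\rho-\gamma\bar e$ and $\beta\in(0,1)$. There is $H=H(\bar e,r,\beta)\ge1$ with the following property. If $e_t\le\bar e$ for $t<\tau$, then with probability at least $1-\beta$,*

$$
\Delta_t\le H\Delta_0e^{-rt}\ \text{ for all }t\le\tau,\qquad \sum_{t\le\tau}\Delta_t\le H\Delta_0 .
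$$

*(ii) Let $\underline e>m_*^2$. There is $C_0=C_0(\underline e)$ with the following property. If $\Delta_0\le u$, and if $e_t\ge\underline e$ and $\Delta_t\le u$ for $t<\tau$, then $\mathbb E\sum_{1\le t\le\tau}\Delta_t\le C_0u$.*

*Proof.* (i) By (5) and Hoeffding's lemma, $\exp(\theta(Y_t+rt))$ stopped at $\tau$ is a supermartingale for small $\theta>0$. Since $|Y_t-\log\Delta_t|\le\gamma$, the maximal inequality gives

$$
\mathbb P\big(\Delta_t>h\Delta_0e^{-rt}\text{ for some }t\le\tau\big)\le(e^{2\gamma}/h)^\theta.\tag{6}
$$

Choose $h$ to make the right side equal to $\beta$, and set $H=h/(1-e^{-r})$.

(ii) Let $g=\gamma\underline e-\rho>0$. For $t<\tau$, Jensen's inequality gives $\mathbb E[e^{Y_{t+1}}\mid\mathcal F_t]\ge e^ge^{Y_t}$. Summing,

$$
(e^g-1)\,\mathbb E\sum_{t<\tau\wedge n}e^{Y_t}\le\mathbb E\,e^{Y_{\tau\wedge n}}\le e^\gamma au .
$$

Use $\Delta_{t+1}\le ae^\gamma e^{Y_t}$ and let $n\to\infty$. ∎

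When the law of the signs depends only on the current point, the definition of $e_t$ gives

$$
\big|e_{t,i}-m_i(x_t)^2\big|\le\max_{x'}|m_i(x')-m_i(x_t)|,\tag{7}
$$

where $x'$ ranges over the possible values of $x_{t+1}$. Call $\bar x$ a *trap* if every $m_i$ is continuous at $\bar x$ and $|m_i(\bar x)|<m_*$.

**Proposition 2 (Possible limits).** *Consider any objective and any noise whose law depends only on the current point.*

*(i) Almost surely, $x_t$ does not converge to a point at which some $m_i$ is continuous and $|m_i|>m_*$.*

*(ii) Let $\bar x$ be a trap and $\varepsilon,\beta\in(0,1)$. If $\|x_0-\bar x\|_\infty$ and $\|\Delta_0\|_\infty$ are small enough, then with probability at least $1-\beta$ the iterates converge and $\|x_\infty-\bar x\|_\infty\le\varepsilon$.*

*Proof.* (i) Convergence to such a point $\bar x$ forces $\Delta_t\to0$, so $e_{t,i}\to m_i(\bar x)^2$ by (7). By (5) and the strong law for martingales with bounded increments, $t^{-1}\log\Delta_{t,i}$ then has a positive limit. This is a contradiction.

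(ii) By (7), after shrinking $\varepsilon$, all $e_{t,i}$ are at most some $\bar e<m_*^2$ whenever $\|x_t-\bar x\|_\infty\le\varepsilon$ and $\|\Delta_t\|_\infty\le\varepsilon$. Let $\tau$ be the first time one of these two bounds fails. Apply Lemma 1(i) to each coordinate with failure probability $\beta/d$. If both initial quantities are at most $\varepsilon/(1+H)$, the conclusion of the lemma forces $\tau=\infty$ and gives convergence. ∎

**Mechanism.** A coordinate with a tiny step sees nearly independent signs of some reliability $p$, which agree with probability $p^2+(1-p)^2$. For $p<p_*$ the agreements are too rare to offset the cuts. The step then decays geometrically, even though the signs still point the right way on average.

## 5 The Critical Batch Size

**Proposition 3 (Zero–one law).** *In the Gaussian model let $B_*=z_*^2(d+1)$. From every generic initial state, $x_t$ converges almost surely, and:*

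*(i) if $B>B_*$, then $x_\infty=0$ almost surely;*

*(ii) if $B<B_*$, then $x_\infty\ne0$ almost surely.*

*Proof.* Convergence is Proposition 1. Every $x\neq0$ has a coordinate with $v_i^2\ge1/d$, and for that coordinate (4) gives $|m_i(x)|\ge\psi\big(\sqrt{B/(d+1)}\big)$. If $B>B_*$, this exceeds $m_*$. Proposition 2(i) then excludes every nonzero limit, which proves (i).

If $B<B_*$, every nonzero point whose coordinates have equal magnitudes is a trap. Appendix B proves that $\mathbb P(x_\infty\ne0)\ge c$ from every generic state, with $c>0$ independent of the state. By the Markov property, $\mathbb P(x_\infty=0\mid\mathcal F_t)\le1-c$ for all $t$. By Lévy's zero–one law these conditional probabilities converge to $\mathbf 1\{x_\infty=0\}$, which must therefore vanish. ∎

**Corollary 1 (Exact minibatches).** *Let $d\ge2$ and $p(B,d)=\mathbb E\,\Phi\big(\chi_B/\sqrt{d-1}\big)$, where $\chi_B$ is a chi variable with $B$ degrees of freedom.*

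*If $p(B,d)>p_*$, then $x_t\to0$ almost surely from every generic state. If $p(B,d)<p_*$, then for each $\beta\in(0,1)$ there is a nonempty open set of initial states from which $\mathbb P(x_\infty\ne0)\ge1-\beta$. The transition occurs at $B=(z_*^2+o(1))\,d$ as $d\to\infty$.*

*Proof.* Write $h_{k,i}=v_i\langle h_k,v\rangle+\sqrt{1-v_i^2}\,w_k$, with $w_k$ standard normal and independent of $\langle h_k,v\rangle$. Then $\operatorname{sign}\hat g_i$ has the law of $\operatorname{sign}\big(v_i\chi_B+\sqrt{1-v_i^2}\,w\big)$, for an independent standard normal $w$.

The probability of a right sign is thus at least $\frac12$, continuous and increasing in $|v_i|$, and equal to $p(B,d)$ at $v_i^2=1/d$. Apply Propositions 1 and 2(i) in the first case, and Proposition 2(ii) at $(1,\dots,1)$ in the second. Finally, $p(B,d)$ increases in $B$ and tends to $\Phi(\sqrt\alpha)$ when $B/d\to\alpha$. ∎

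A batch of $d$ noiseless samples already determines the solution. In high dimension, Rprop needs about $40\%$ more than this *in every iteration* for guaranteed convergence.

**Corollary 2 (Correlated features).** *Let the features have correlation matrix $\Sigma\succ0$, and use the Gaussian model with the corresponding mean and covariance. If $B<z_*^2(1+\operatorname{tr}\Sigma^{-1})$, then from every generic state Rprop converges to a wrong point with positive probability. This range contains all $B<B_*$.*

*Proof.* Rescale the features to unit variance. Then $\hat g$ has mean $\Sigma x$ and covariance $\big((x^\top\Sigma x)\Sigma+\Sigma xx^\top\Sigma\big)/B$. So (4) holds with $v=\Sigma x/\sqrt{x^\top\Sigma x}$.

Averaging over $\sigma\in\{\pm1\}^d$ gives a $\sigma$ with $\sigma^\top\Sigma^{-1}\sigma\ge\operatorname{tr}\Sigma^{-1}\ge d$. At $\bar x=\Sigma^{-1}\sigma$, every $v_i^2\le1/\operatorname{tr}\Sigma^{-1}$, so $\bar x$ is a trap.

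Every finite sequence of sign vectors has positive probability. By Lemma 2 in Appendix A, one of them leads to a state covered by Proposition 2(ii). ∎

**Remark 1 (Clipped steps).** Implementations impose $\Delta\ge\Delta_{\min}$. The iterate then cannot converge, by the granularity bound of Singh et al. (2026). Traps still hold it for a time that is a positive power of $1/\Delta_{\min}$. Indeed, a clipped step is a maximum of products of factors started at earlier times. A union bound in (6) over $T$ starting times bounds the travel by $O(\Delta_0)+\operatorname{poly}(T)\,\Delta_{\min}$, with any fixed confidence.

## 6 No Batch Size Makes the Expected Loss Geometric

With $\Lambda=I$, SGD at the rate $B/(B+d+1)$ multiplies the expected loss by $(d+1)/(B+d+1)$ at every step. Rprop does not achieve such a rate, even above the threshold.

**Proposition 4 (Polynomial lower bound).** *Consider the Gaussian model with $d\ge2$ and any $B$. There is $C=C(d,B,a,b)$ such that, for every generic initial state, some $c>0$ satisfies*

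$$
\mathbb P\big(\|x_T\|\ge cT^{-C}\big)\ge cT^{-C}\qquad\text{for all }T\ge1 .
$$

*In particular, $\mathbb E f(x_T)\ge\frac12c^3T^{-3C}$.*

The proof is in Appendix C.

**Mechanism.** A large coordinate with a tiny step must wait for that step to regrow, at a logarithmic rate of at most $\log a$. Meanwhile its error supplies noise to the smaller coordinates, whose steps collapse at a rate close to $\rho$. Since $\rho>\log a$, the next coordinate has to wait longer. The waits grow geometrically, while each one buys only a constant factor of accuracy.

## 7 Coordinatewise Noise and the Additive Boundary

That slowdown requires one coordinate's error to disturb the others. It disappears in the model of Singh et al. (2026), where the noise in each coordinate is proportional to that coordinate's own gradient. For symmetric noise, their Lemma 1 says that a sign is right with a probability $p$ that does not depend on the iterate.

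**Proposition 5 (Constant reliability).** *Consider one coordinate with $\mathbb P(s_{t+1}=\operatorname{sign}x_t\mid\mathcal F_t)=p\ge\frac12$ for all $t$.*

*(i) If $p>p_*$, then $\mathbb P(|x_T|>e^{-cT})\le Ce^{-cT}$ for some $c,C>0$.*

*(ii) If $p<p_*$, then $x_\infty\ne0$ almost surely.*

*Proof.* (i) The expected step factor is $A_+=pa+(1-p)b$ at aligned times and $A_-=a+b-A_+<1$ at opposed times. Since $a+b<2$, there is $k>1$ with $k(A_+-1)<1<k(1-A_-)$.

Set $U_t=|x_t|+(k\pm1)\Delta_t$, with the plus sign at aligned times. Every step satisfies $U_{t+1}\le|x_t|+k\Delta_{t+1}$. Hence $\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t-c_1\Delta_t$ for some $c_1>0$. The process $\log U_t$ has bounded increments and, by concavity, drift at most $-c_1\Delta_t/U_t$.

If $|x_t|>a\Delta_t$, no crossing is possible, so $e_t=(2p-1)^2$ and $Y_t$ has a fixed positive drift. Otherwise $\Delta_t/U_t\ge1/(a+k+1)$, and the drift of $Y_t$ is at least $-2\gamma$.

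For small $\varphi>0$, the process $W_t=(1+\varphi)\log U_t-\varphi Y_t$ therefore has bounded increments and uniformly negative drift. Since $U_t\ge(k-1)\Delta_t$, we also have $W_t\ge\log|x_t|-O(1)$. Azuma's inequality completes the proof.

(ii) For $d=1$, the proof of Proposition 3(ii) uses only Proposition 1, scale invariance, a positive probability for both signs, and $|m|<m_*$. All of these apply here. ∎

For noise $\sigma_1|\partial_if|Z_i$, the threshold is $\sigma_1\approx0.84$ when $Z_i$ is standard normal. It is $\sigma_1\approx0.39$ when $Z_i$ is standard Cauchy.

**Proposition 6 (Additive noise).** *Suppose the law of the signs depends only on the current point, $m_i(x)x_i\ge0$ everywhere, and $m_i(x)\to0$ as $x\to0$, for every $i$. Then $x_t$ converges to a nonzero point almost surely.*

The proof is in Appendix D. The hypotheses hold in both regression models, for every $B$, once the labels carry independent Gaussian noise.

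**Table 1.** Behavior of Rprop with default factors.

| Noise | Condition | Outcome |
|---|---|---|
| Coordinatewise multiplicative | $p>p_*\approx0.882$ | geometric convergence |
| Coordinatewise multiplicative | $\frac12\le p<p_*$ | wrong limit |
| Gaussian minibatch, $d\ge2$ | $B>B_*\approx1.40(d+1)$ | convergence; expected loss at best polynomial |
| Gaussian minibatch | $B<B_*$ | wrong limit |
| Minibatch with label noise | any $B$ | wrong limit |

## 8 Scope and What Is Left Open

**The objective.** The guarantees of convergence to the minimizer need signs that point toward it coordinate by coordinate. For correlated features we prove only the negative half. Proposition 2 has no such restriction.

**The noise model and the rate.** Propositions 3(ii) and 4 use the fact that every sign vector is possible under (3). For exact minibatches we prove the threshold of Corollary 1, but not almost-sure failure from every start. We do not treat equality at any threshold. Proposition 4 concerns expectations and high-confidence guarantees, and does not give the rate along a typical trajectory.

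**The algorithm.** Variants that backtrack, or that skip the move after a sign change, are not covered. Proposition 2 needs only $ab<1$, so traps exist for $B<z_*^2(d+1)$ with any such factors. Whether taking $ab$ close to $1$ yields convergence at small batch sizes remains open.

**What is new.** The scale invariance of sign statistics and the granularity bound come from Singh et al. (2026). The drift criterion behind Proposition 2 has a one-dimensional precedent in Plakhov and Cruz (2009). The contributions are the global results, Propositions 1 and 3–6. We know of no earlier convergence theorem for Rprop with stochastic gradients.

## 9 Related Work

Adapting a step size from sign changes goes back to Kesten (1958). The closest earlier analysis is that of Plakhov and Cruz (2009), who apply the multiplicative rule to a scalar, unnormalized stochastic approximation with additive noise. For symmetric noise they find convergence when $ab<1$, possibly to a point that only approximates the root. Their setting has no interaction between coordinates and no vanishing noise, which are the sources of the critical batch size here.

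For Rprop with exact gradients, Igel and Hüsken (2003) compare variants empirically. Anastasiadis et al. (2005) propose a modification aimed at global convergence, and Bailey (2015) examines failures and proposes another. Karimi et al. (2016) note the absence of a rate analysis and give one for a version whose steps are computed from a gradient norm. Sign descent with prescribed steps is analyzed by Bernstein et al. (2018) and Safaryan and Richtárik (2021), and Karimireddy et al. (2019) give counterexamples. Singh et al. (2026) compute its constant-step floor under multiplicative noise. They do not consider steps adapted from sign agreement.

## 10 Conclusion

Rprop reads disagreement between signs as evidence of overshooting, and noise produces the same evidence. In interpolating regression that noise is equally strong at every scale, so the outcome is decided by the batch size. The threshold is about $1.40$ samples per parameter. In the Gaussian model, Rprop almost surely stops at a wrong point below it. Above it Rprop converges, but for $d\ge2$ its expected loss decays no faster than a power of the iteration count.

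# Technical Appendix

The *scale* of a coordinate is $M=\max(|x|,\Delta)$. One step multiplies it by a factor in $[b/2,\,3]$.

A coordinate is *$\delta$-parked at level $\ell$* if $\big||x|-\ell\big|\le\delta\ell$ and $\Delta\le\delta\ell$.

To *alternate* is to change sign at every step. Alternation decreases the step, and the total displacement is at most the step size at its start. It therefore keeps a $\delta$-parked coordinate $2\delta$-parked.

Lemma 1 is applied from stopping times, conditionally on the past.

## A. Steering One Coordinate

**Lemma 2 (Steering).** *Let $y\in\mathbb R$, $\varepsilon>0$, and let $\mathcal K\subset\mathbb R\times(0,\infty)$ be compact. There is $N$ with the following property. For every $n\ge N$, every $(x,\Delta)\in\mathcal K$ and either previous sign, some sequence of $n$ signs ends with $|x-y|\le\varepsilon$ and $\Delta\le\varepsilon$.*

*Proof.* Fix a starting state and put $u=\varepsilon/3$. Alternate until $\Delta\le u$. If now $|x-y|>u$, change sign once more if necessary, so that the last move was toward $y$. Let $\xi$ denote position measured in that direction.

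From then on, repeat the sign when $a\Delta\le u$, and otherwise change it twice. All steps remain at most $u$. A repeat leaves $\xi-a\Delta/(a-1)$ unchanged. A double change increases it by

$$
-b\Delta+b^2\Delta+\frac{a(1-b^2)\Delta}{a-1}\ \ge\ (1-b)\Delta\ \ge\ \frac{(1-b)u}{a}.
$$

Double changes recur forever, so $\xi\to\infty$. Hence the coordinate comes within $u$ of $y$.

We have found a finite sequence that ends with $|x-y|+\Delta<\varepsilon$. For a fixed sequence this is an open condition on the starting point, so finitely many sequences cover $\mathcal K$. Extend each one to length $n$ by alternation. ∎

## B. A Uniform Chance of Freezing (Proposition 3(ii))

Let $\bar m=\psi\big(\sqrt{B/(d+1)}\big)<m_*$. Fix $\bar e$ with $\max(\bar m^2,\frac12)<\bar e<m_*^2$.

In this section all parking is at level $1$. Call a coordinate *high* if $M\ge R$. Call it *$\delta$-slow* if $|x|\ge1-\delta$ and $\Delta\le\delta$. A $\delta$-parked coordinate is $\delta$-slow.

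**Claim.** *There are $R\ge2/b$ and $\bar\delta\in(0,\frac18]$ with the following property. If every coordinate is high or $\bar\delta$-slow at time $t$, then every $\bar\delta$-parked coordinate $i$ has $e_{t,i}\le\bar e$.*

*Proof.* At times $t$ and $t+1$, the coordinate $x_i$ has the same sign and magnitude at most $2$. By (4), at either time, $\|x\|\ge bR/2$ implies $|m_i|\le\omega:=4\sqrt B/(bR)$. Choose $R$ so that $(1+\omega)/2\le\bar e$.

Suppose some coordinate $j$ is high. If $|x_{t,j}|\ge bR/2$, then $e_{t,i}$ is at most the probability that $s_{t+1,i}$ is right, which is at most $(1+\omega)/2$.

Otherwise $\Delta_{t,j}\ge R$, and the next step of coordinate $j$ has length at least $bR$. As in the granularity bound of Singh et al., this forces $|x_{t+1,j}|\ge bR/2$. Then $e_{t,i}\le\omega\le\bar e$.

Suppose no coordinate is high. Then all are $\bar\delta$-slow, so

$$
|m_i(x_t)|\le\psi\Big(\frac{1+\bar\delta}{1-\bar\delta}\sqrt{\frac B{d+1}}\Big),\qquad\|x_{t+1}-x_t\|_\infty\le2\bar\delta .
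$$

The function $m_i$ is uniformly continuous on $\{\frac12\le\|x\|_\infty\le R+1\}$. By (7), $e_{t,i}\le\bar m^2+o(1)$ uniformly as $\bar\delta\to0$. ∎

**Constants.** Take $H$ from Lemma 1(i), with this $\bar e$, any admissible $r$, and $\beta=1/(2d)$. Define $\delta_1,\dots,\delta_{d+1}$ by $\delta_{d+1}=\bar\delta$ and $\delta_{k+1}=2(1+H)\delta_k$.

Call a coordinate *steerable* if it is not high and $\Delta\ge\delta_1$. By Lemma 2 there is $N\ge1/b$ such that any steerable coordinate can be $\delta_1$-parked in exactly $N$ steps.

Call a state *$k$-ready* if both of the following hold:

- every coordinate is high, steerable, or $\delta_k$-slow;
- at least $k$ coordinates are steerable or $\delta_k$-parked.

**Start.** Given any generic state, use scale invariance to make its smallest scale equal to $1$. A coordinate that is neither high nor steerable then has $\Delta<\delta_1$ and $|x|=M\ge1$, so it is $\delta_1$-slow. A coordinate of scale $1$ is steerable or $\delta_1$-parked. The state is therefore $1$-ready.

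**Steering phase.** From a $k$-ready state, prescribe the next $N$ sign vectors as follows.

- Steerable coordinates are steered to be $\delta_1$-parked.
- High coordinates receive wrong signs. They end with magnitude at least $|x|+Nb\Delta\ge R$, so they are high again.
- All other coordinates alternate.

These signs occur with probability at least $\pi_0^N$. Afterwards every coordinate is high or $2\delta_k$-slow, and some set $\mathcal P$ of $k$ coordinates is $2\delta_k$-parked.

**Waiting phase.** Now let the process run freely. Let $\tau$ be the first time at which either

- a member of $\mathcal P$ is not $\delta_{k+1}$-parked, or
- a coordinate outside $\mathcal P$ is neither high nor $2\delta_k$-slow.

The Claim applies before $\tau$. By Lemma 1(i), with probability at least $\frac12$, all members of $\mathcal P$ remain $\delta_{k+1}$-parked up to and including time $\tau$. We work on this event.

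If $\tau=\infty$, then $x_\infty\ne0$. This is necessarily the case when $k=d$.

If $\tau<\infty$, at least one coordinate outside $\mathcal P$ is neither high nor $2\delta_k$-slow at time $\tau$. Consider any such coordinate, and suppose it is not steerable. Then $\Delta<\delta_1$ and $|x|<1-2\delta_k$, so its scale is below $1$. Since $bR/2\ge1$, it was not high one step earlier. It was therefore $2\delta_k$-slow, which gives $|x|\ge1-3\delta_k$ at time $\tau$.

Every such coordinate is thus steerable or $\delta_{k+1}$-parked, and the state at time $\tau$ is $(k+1)$-ready.

**Conclusion.** Repeating the two phases at most $d$ times gives $\mathbb P(x_\infty\ne0)\ge(\pi_0^N/2)^d$. This bound does not depend on the initial state. ∎

## C. Growing Waits (Proposition 4)

If $B<B_*$, Proposition 3(ii) and genericity give $\inf_t\|x_t\|>0$ almost surely, which suffices. Assume $B\ge B_*$. Since $d\ge2$, we have $\psi(\sqrt{B/2})>m_*$.

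**Constants.** Choose $r\in(\log a,\rho)$ and $\bar e>0$ with $r<\rho-\gamma\bar e$. Take $H$ from Lemma 1(i) with $\beta=1/(4d)$. Choose $\underline e\in\big(m_*^2,\psi(\sqrt{B/2})^2\big)$ and take $C_0$ from Lemma 1(ii). Put

$$
u=\min\Big(\frac18,\frac1{16C_0}\Big),\qquad\delta_1=\frac u2,\qquad\delta_{j+1}=\frac{\delta_j}{2(1+H)},\qquad\nu=\frac r{\log a}>1 .
$$

A constant $\varepsilon\in(0,1)$ is fixed below. Call a state a *queue at level $\ell$* if, after relabeling, coordinate $j$ is $\delta_j$-parked at level $\ell\varepsilon^{j-1}$ for every $j$. By Lemma 2, the process is a queue at level $1$ at some fixed time $t_0$ with probability $c_0>0$.

**One round.** Start from a queue, rescale it to level $1$, and reset the clock. Let $\tau$ be the first time at which one of the following occurs:

- $\Delta_{t,1}\ge u$;
- $|x_{t,1}|\notin[\frac12,2]$;
- some coordinate $j\ge2$ is not $(\delta_{j-1}/2)$-parked at its level.

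Let $t<\tau$. At times $t$ and $t+1$, coordinate $1$ has the same sign and magnitude at least $\frac14$. All other coordinates have magnitude at most $2\varepsilon$. By (4), at both times, $|m_1|\to\psi(\sqrt{B/2})$ and $m_j\to0$ for $j\ge2$, uniformly as $\varepsilon\to0$. Using (7), fix $\varepsilon$ so that $e_{t,1}\ge\underline e$ and $e_{t,j}\le\bar e$ for $j\ge2$.

By Lemma 1(ii) and Markov's inequality, coordinate $1$ travels at most $\frac14$ up to time $\tau$ with probability at least $\frac34$. The bounds of Lemma 1(i) hold for all $j\ge2$ with probability at least $\frac34$.

On the intersection of these events, only the first condition can trigger $\tau$. If $\tau=\infty$, the norm stays at least $\frac12$ forever. Otherwise $\tau\ge1$ and

$$
|x_{\tau,1}|\le2,\qquad u\le\Delta_{\tau,1}\le au,\qquad\Delta_{\tau,2}\le H\delta_2\varepsilon e^{-r\tau}\le u\varepsilon e^{-r\tau}.\tag{8}
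$$

In that case use Lemma 2 to make coordinate $1$ $\delta_d$-parked at level $\varepsilon^d$ in a fixed number $N$ of steps, while the others alternate. The result is a queue at level $\varepsilon$, headed by the former coordinate $2$.

Call the round *successful* if all of this happens. A round succeeds with conditional probability at least $\pi_0^N/2$. Throughout a successful round at level $\ell$, the second coordinate keeps $\|x_t\|\ge\ell\varepsilon/2$.

**Successive rounds.** A step grows by at most the factor $a$ per iteration. By (8), the waiting times of two consecutive successful rounds satisfy $a^{\tau'}e^{-r\tau}\ge1$, that is, $\tau'\ge\nu\tau$.

Count a successful round that never ends as success of all later rounds. With probability at least $c_0(\pi_0^N/2)^{n+1}$, the first queue is reached and rounds $0,\dots,n$ all succeed. On that event,

$$
\|x_t\|\ge\varepsilon^{n+1}/2\qquad\text{for }t_0\le t\le t_0+\nu^n .
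$$

Take $n=\lceil\log T/\log\nu\rceil$. The probability and the norm are then each at least a constant times an inverse power of $T$, with exponents independent of the initial state. Genericity covers the finitely many $T<t_0$ after decreasing $c$. ∎

## D. Additive Noise (Proposition 6)

Convergence follows from Proposition 1. Let $\bar e=m_*^2/2$, take $H$ from Lemma 1(i) with $\beta=1/(2d)$, and put $\delta=1/(4(1+H))$. Choose $u>0$ so that all $|m_i(x)|\le\bar e$ when $\|x\|_\infty\le3u$. In this region, each sign of a given coordinate has probability at least $\frac14$.

By Lemma 2 and rescaling, there is $N$ such that any coordinate of scale $\ell$ is either already $\delta$-parked at level $\ell$ or can be so parked in $N$ steps.

Consider a state whose scales are all at most $3^{-N}u/(1+H)$, and let $\ell$ be the scale of coordinate $1$. With probability at least $4^{-N}$, that coordinate is $\delta$-parked at level $\ell$ within $N$ steps. All scales are then at most $u/(1+H)$.

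Let $\tau$ be the next time some scale exceeds $u$. Before $\tau$, every $e_{t,i}\le\bar e$. With probability at least $\frac12$, the bounds of Lemma 1(i) hold for all coordinates. They force $\tau=\infty$ and $|x_{\infty,1}|\ge(1-\delta-H\delta)\ell=\frac34\ell$.

On the event $x_\infty=0$, all scales tend to zero. So on that event, $\mathbb P(x_\infty=0\mid\mathcal F_t)\le1-4^{-N}/2$ for all large $t$. By Lévy's zero–one law, the event has probability zero. ∎
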